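\documentclass{amsart}

\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\overline{G}}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title[Replication with Non-Exponential Lifetimes]{Replication with $d$ Probes and Non-Exponential Node Lifetimes:\\ Optimal Storage Capacity and Breakdown of the Power of Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A storage system keeps $\beta N$ copies of data blocks on $N$ nodes. A failed node is replaced by an empty one, and each copy that it held is placed on one of $d\geq 2$ nodes probed uniformly at random. Copies never move otherwise. For exponential lifetimes and $d=2$, it is known that selecting the less loaded probe keeps a typical node below about $2\beta$. This paper studies the maximal load at equilibrium when the lifetimes are i.i.d.\ with a finite mean and an arbitrary continuous positive density, in the regime $N\to\infty$, $\beta\gg(\log N)^2$.

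The smallest capacity that a policy can guarantee is asymptotically $\kappa^*\beta$, where $\kappa^*$ is given by an explicit scalar equation. This constant is finite exactly under an integral condition, which for $d=2$ says that lifetimes have finite variance. It is then approached by policies that compare the ages of the probed nodes through an index and ignore their loads. We also compute the constant of the least-loaded-of-$d$ rule and characterize the laws for which it is optimal. It is not optimal for any Weibull law of shape less than one.

For power-law tails of exponent $1<\alpha<d/(d{-}1)$, the gap is polynomial in $N$. When $d=2$, the optimal maximal load is of order $\beta N^{2-\alpha}$. The least-loaded rule gives $\beta N^{(2-\alpha)/(\alpha-1)}$ if $\alpha>3/2$, and it puts a positive fraction of all the data on a single node if $\alpha<3/2$.
\end{abstract}

\maketitle

\section{Introduction}
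In a storage system without rebalancing, a node keeps every copy that it receives until it fails. Old nodes are therefore the most loaded ones, and they determine the size of the disks. Sun, Simon, Monnet, Robert and Sens~\cite{Sun} introduced a model of this situation. There are $N$ nodes with $\beta$ copies each on average, and the copies of a failed node are immediately placed elsewhere. They showed that, when each copy goes to the less loaded of two random nodes, the load of a typical node at equilibrium is nearly uniform on $[0,2\beta]$ for large $N$ and $\beta$. Their simulations led them to recommend disks slightly larger than $2\beta$. Sun and Robert~\cite{SunRobert} obtained the constant $d/(d{-}1)$ for $d$ choices.

These results assume exponential lifetimes, an assumption that is already questioned in~\cite{Sun}. Measurements of peer-to-peer systems have been fitted by Pareto laws~\cite{Qiao} and by Weibull or log-normal laws~\cite{Stutzbach}. We ask how large the disks must be for such lifetimes, and whether the least loaded probe is the right one to select.

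Throughout the paper $d\geq2$ is fixed, the lifetime $S$ has mean $1$ and a density $g$ that is continuous and positive on $(0,\infty)$, and
\begin{equation}\label{HighLoad}
N\to\infty,\qquad \beta/(\log N)^2\to\infty .
\end{equation}
We write
\[
\G(a)=\P(S>a),\qquad u(a)=\int_a^\infty\G(x)\diff x,
\]
so that $u$ is the tail of the age of a node at equilibrium. The maximal load at equilibrium is denoted by $M_N$. Its behavior depends on the condition
\begin{equation}\label{Int}
\int_0^\infty u(a)^{d-1}\diff a<\infty,
\end{equation}
which is $\E(S^2)<\infty$ when $d=2$. There are three main results.

\medskip
\noindent
{\em The capacity needed by the Power of Choice policy.} Under Condition~\eqref{Int}, if the least loaded probe is selected, then in probability
\begin{equation}\label{KP}
\frac{M_N}{\beta}\longrightarrow \kappa^P\stackrel{\text{def.}}{=}\frac{\int_0^\infty u(a)^{d-1}\diff a}{\int_0^\infty u(a)^{d}\diff a}.
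\end{equation}
See Theorem~\ref{ThLoad}, which also gives the load of a node as a function of its age.

\medskip
\noindent
{\em The optimal capacity.} Consider all policies that select one of the $d$ probes, including those that know the entire state and history of the system. Let $\kappa^*$ be the infimum of the numbers $\kappa$ for which one can achieve $\P(M_N>\kappa\beta)\to0$. If Condition~\eqref{Int} fails, then $\kappa^*=\infty$. Otherwise $\kappa^*$ is the unique root of
\begin{equation}\label{Root}
\E\Big(\max_{1\leq j\leq d}I_\kappa(A^{(j)})\Big)=0,\qquad
I_\kappa(a)\stackrel{\text{def.}}{=}\frac{\kappa u(a)-1}{\G(a)},
\end{equation}
where the $A^{(j)}$ are independent with tail $u$. The optimum is attained by selecting the probe whose age has the largest index $I_{\kappa^*}$, or approached by small perturbations of this rule if the index has ties. The Power of Choice policy is optimal if and only if $I_{\kappa^P}$ is non-increasing. See Theorem~\ref{ThOpt}.

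\medskip
\noindent
{\em Heavy tails and condensation.} Suppose that $\G(a)$ is of order $a^{-\alpha}$, with $1<\alpha<d/(d{-}1)$. The optimal order of $M_N/\beta$ is then $N^{1-(d-1)(\alpha-1)}$. It is attained by selecting the \emph{oldest} probe below a retirement age. The Power of Choice policy is worse by a power of $N$. For $\alpha<1+1/d$, it has $M_N$ of order $\beta N$, the total number of copies. See Theorem~\ref{ThHeavy} and Table~\ref{Tab}.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Tail exponent & Power of Choice & Optimum\\
\hline
$\alpha\geq3$ & $(2\alpha-3)/(\alpha-2)$ & the same constant\\
$2<\alpha<3$ & $(2\alpha-3)/(\alpha-2)$ & a strictly smaller constant\\
$3/2<\alpha<2$ & order $N^{(2-\alpha)/(\alpha-1)}$ & order $N^{2-\alpha}$\\
$1<\alpha<3/2$ & order $N$ & order $N^{2-\alpha}$\\
\hline
\end{tabular}
\end{center}
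\vspace{2mm}
\caption{The ratio $M_N/\beta$ for $d=2$ and $\G(a)=(1+a/(\alpha{-}1))^{-\alpha}$.}
\label{Tab}
\end{table}

The mechanism is a feedback between placement and repair traffic. The least loaded probe tends to be the youngest one. If young nodes are fragile, the copy soon has to be placed again. Each placement carries a risk that all the probes are old, and old nodes keep what they receive for a long time. A policy that fills middle-aged nodes reduces the traffic and thereby protects the oldest ones. With exponential lifetimes every copy moves at rate $1$ under every policy, so this effect is absent.

In the static model of Azar et al.~\cite{Azar}, the least loaded of $d$ uniform probes is the optimal choice, and the maximal load stays within $O(\log\log N)$ of the average at all loads, see Berenbrink et al.~\cite{Berenbrink}. Bansal and Kuszmaul~\cite{Bansal} showed that this rule can be improved when an adversary deletes individual balls. Kaplan et al.~\cite{Kaplan} analyze two choices when an adversary deletes bins that are not replaced. The threshold $d/(d{-}1)$ for a tail exponent appears in Bramson et al.~\cite{Bramson}, for service times in FIFO queues with $d$ choices. There it separates doubly exponential from polynomial tails of the limiting queue length. Using ages to find stable peers is a known idea, see~\cite{Qiao}, Godfrey et al.~\cite{Godfrey} and Yao et al.~\cite{Yao}. The closest work in this direction is that of Yao, Cline and Loguinov~\cite{YaoCline}, who study the trade-off between resilience and degree overload in overlays whose links are drawn with age-dependent weights. We do not know of an earlier result on the optimal maximal load over all $d$-probe policies with non-exponential node lifetimes.

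Our upper bounds use the layered induction of~\cite{Azar}, with layers indexed by age, together with a contraction argument for the repair traffic. The lower bounds count the time that copies spend on nodes. Equation~\eqref{Root} comes from linearizing a ratio, as in Dinkelbach~\cite{Dinkelbach}. All estimates are made directly on the finite system at equilibrium.

Section~\ref{SecPol} defines the policies and Section~\ref{SecMath} the stochastic model. The three results are proved in Sections~\ref{SecLoad}, \ref{SecOpt} and~\ref{SecHeavy}. Auxiliary estimates are collected in the Appendix.

\section{Placement Policies}\label{SecPol}
When a node fails, it is emptied and its age is reset to $0$. The copies that it held are then placed one after the other, instantaneously. For each \emph{placement}, $d$ \emph{probes} are drawn independently and uniformly from $\{1,\ldots,N\}$, and the policy selects one of them. In the policies below, ties go to the earliest probe.

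As in~\cite{Sun}, no data is lost and the copies of a block are treated as distinct objects. Our sampling conventions are those of~\cite{Azar}. They differ slightly from those of~\cite{Sun}, where the probes are distinct, avoid the failed node, and see the loads as they were before the failure.

\subsection*{Power of Choice Policy} A probe of minimal load is selected.

\subsection*{Priority Policies} A function $J:\R_+\to\R$ is given, and a probe whose age maximizes $J$ is selected. We call $J$ \emph{regular} if
\begin{itemize}
\item[---] it is continuous and its level sets have Lebesgue measure zero;
\item[---] for some $a_J\geq0$, it is strictly decreasing on $[a_J,\infty)$ and $J(a)>J(a_J)$ for all $a<a_J$.
\end{itemize}
A regular function is always taken to be independent of $N$ and $\beta$.

\subsection*{Retirement Policy} An age $b$ is given. The oldest probe of age less than $b$ is selected, or the youngest probe if there is none. This is the priority policy with $J(a)=a$ for $a<b$ and $J(a)=-a$ for $a\geq b$.

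\section{Mathematical Model}\label{SecMath}
\paragraph{Failure Model}
The failure instants of the $N$ nodes are independent stationary renewal processes on $\R$, with inter-arrival times distributed as $S$. The age and the load of node $i$ at time $t$ are $A_i(t)$ and $L_i(t)$, and $\sum_iL_i(t)=\beta N$. For fixed $t$, the ages are independent copies of a variable $A$ with density $\G$ and tail $u$. We set $M(t)=\max_iL_i(t)$ and $M_N=M(0)$.

\paragraph{Stationary Regimes}
A \emph{stationary regime} is a joint law of the failures, probes and selections that is invariant under time shifts and has the following properties.
\begin{itemize}
\item[(H1)] Given the history up to a fixed time, or up to and including a placement, the future failures are those of independent renewal processes started from the current ages.
\item[(H2)] Given all failure instants, past and future, and all earlier placements, the probes of a placement are independent and uniform.
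\end{itemize}
These properties say that the policy does not see the future. Our lower bounds for arbitrary policies use nothing else. Each policy of Section~\ref{SecPol} has a stationary regime by Lemma~\ref{LemExist}, and our results hold for any such regime.

\paragraph{Notation}
The \emph{traffic} $\Phi(\Delta)$ of a time interval $\Delta$ is the number of placements in $\Delta$ divided by $\beta N$. An \emph{$\eps$-cell} is an interval $(t,t{+}\eps]$ with $t\in\eps\Z$. A \emph{window} is an interval $W=[-mT,0]$, where $m$ is a fixed integer and $1\leq T\leq N^{O(1)}$. We write w.h.p.\ for ``with probability tending to $1$''. Error terms are uniform over nodes and over times in the window.

\paragraph{Layers of Ages}
The first proposition bounds loads in terms of traffic. It treats the Power of Choice policy like the policy that selects the youngest probe. Accordingly, we attach to the Power of Choice policy the regular function $J(a)=-a$.

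\begin{proposition}\label{PropLayer}
Consider the Power of Choice policy or a priority policy. Fix $\eta\in(0,1]$ and a window $W$. Let $0=a_0<\cdots<a_n$ be deterministic, with $n=O(\log N)$, and set
\[
B_k=\Big\{a\geq0: J(a)\leq\sup_{[a_k,a_{k+1})}J\Big\}.
\]
W.h.p.\ the following holds for all $t_0\in W$ and all numbers $w_k$, $\varphi_k$. Suppose that, for each $k<n$,
\begin{itemize}
\item[---] at each failure instant of $(t_0,0]$, at most $w_kN$ nodes have an age in $B_k$;
\item[---] $\Phi(\Delta)\leq\varphi_k$ for each interval $\Delta\subset(t_0,0]$ of length at most $a_{k+1}-a_k$.
\end{itemize}
Then, for $j\leq n$ and $t\in[t_0+a_j,0]$, every node with $A_i(t)<a_j$ satisfies
\begin{equation}\label{EqLayer}
L_i(t)\leq(1+\eta)\beta\sum_{k<j}d\,w_k^{d-1}\varphi_k+o(\beta).
\end{equation}
\end{proposition}
\begin{proof}
For a failure instant $s\in W$ of node $i$, let $X_k(i,s)$ be the number of placements in $[s+a_k,s+a_{k+1})\cap W$ for which $i$ is probed and all probes have an age in $B_k$. Let $X_k$ be its maximum over the pairs $(i,s)$ with $s>t_0$. For such a pair there are at most $\beta N\varphi_k$ placements to consider, and each is counted with conditional probability at most $d\,w_k^{d-1}/N$. Relation~\eqref{Conc} of the Appendix, applied to all triples $(i,s,k)$, gives
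\[
X_k\leq(1+\eta)\beta d\,w_k^{d-1}\varphi_k+O(\log N).
\]
Set $x_j=\sum_{k<j}(X_k+1)$. We claim that throughout $[t_0+a_j,0]$, including between two placements made at the same instant, the nodes of age less than $a_j$ have load at most $x_j$. This proves~\eqref{EqLayer}, because $n\log N=o(\beta)$.

The claim is void for $j=0$. Assume it for $j=k$, and consider a node whose age is in $[a_k,a_{k+1})$ at a time $t\in[t_0+a_{k+1},0]$. Its last failure occurred at some $s>t_0$. When it reaches age $a_k$ its load is at most $x_k$, by the induction hypothesis if $k\geq1$, and because it is empty if $k=0$.

Suppose that this node is selected during $[s+a_k,t]$. Under a priority policy, all probes then have an age in $B_k$. Under the Power of Choice policy, if its load already exceeds $x_k$, then so do the loads of all probes. By the induction hypothesis their ages are then in $[a_k,\infty)=B_k$. In both cases its load at time $t$ is at most $x_k+1+X_k=x_{k+1}$.
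\end{proof}

\subsection{The Power of Choice and Priority Algorithms}\label{SecLoad}
In this section Condition~\eqref{Int} holds, and the policy is either the Power of Choice policy or a regular priority policy. Define
\[
V(a)=\P\big(J(A)\leq J(a)\big),\qquad p(a)=d\,V(a)^{d-1},\qquad \Lambda(a)=\int_0^ap(x)\diff x .
\]
The function $p$ is continuous. It equals $d\,u^{d-1}$ on $[a_J,\infty)$, so $\Lambda$ is bounded. Among $d$ independent copies of $A$, the one that maximizes $J$ has density $p\,\G$. Hence $\E\Lambda(S)=\int p\,\G=1$, while $\E\Lambda(A)=\int pu$. We set
\begin{equation}\label{DefK}
c_J=\frac1{\E\Lambda(A)},\qquad \ell_J(a)=c_J\Lambda(a),\qquad \kappa(J)=\ell_J(\infty)=\frac{\int_0^\infty p}{\int_0^\infty pu}.
\end{equation}
For $J(a)=-a$ we have $V=u$ and $\kappa(J)=\kappa^P$.

\paragraph{Choice of the Window}
Since $u$ is monotone, Condition~\eqref{Int} gives $a\,u(a)^{d-1}\to0$. We can therefore let $\delta_N\to0$ so slowly that $T=\delta_NN^{d-1}$ satisfies $T\to\infty$ and $Nu(T/2)\to0$. Apply Lemma~\ref{LemAge} with $r=\delta_N^{-1/d}$. For each fixed $m$, w.h.p.\ all ages are less than $T$ throughout $W=[-mT,0]$, and the fraction of nodes of age at least $a$ never exceeds the quantity $v(a)$ of Relation~\eqref{DefV}. Moreover, for fixed $a>0$,
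\begin{equation}\label{TailV}
\int_a^Tv^{d-1}\leq 4^d\int_{a/4}^\infty u^{d-1}+O\big(\delta_Nr^{d-1}\big)=4^d\int_{a/4}^\infty u^{d-1}+o(1).
\end{equation}

\begin{proposition}\label{PropProfile}
There is a constant $C_0$, independent of $m$, with the following properties.
\begin{enumerate}
\item W.h.p.\ $M(t)\leq C_0\beta$ for all $t\in[-(m{-}1)T,0]$.
\item For each $\eta>0$ and each sufficiently small $\eps>0$, w.h.p.\ the following holds for all $c\leq5C_0$ and $t_0\in W$. If $\Phi(\Delta)\leq c\eps$ for every $\eps$-cell $\Delta$ meeting $(t_0,0]$, then
\[
L_i(t)\leq\beta\big(c\Lambda(A_i(t))+\eta\big),\qquad 1\leq i\leq N,\quad t_0+T\leq t\leq0 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $a^*\geq\max(1,a_J)$. We use Proposition~\ref{PropLayer} with a subdivision whose points from $a^*$ on are $a^*,2a^*,4a^*,\ldots$, and finally $T$. For these layers $B_k=[a_k,\infty)$. We can take $w_k=v(a_k)$ and, by Lemma~\ref{LemTraffic}, $\varphi_k=48d\,a_k$. Since $v$ decreases, their contribution to the sum in~\eqref{EqLayer} is at most
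\begin{equation}\label{Coarse}
96d^2\int_{a^*/2}^Tv^{d-1}.
\end{equation}
Adding the single layer $[0,a^*)$, with $w_0=1$ and $\varphi_0=48d\,a^*$, proves (1).

For (2), use~\eqref{TailV} to choose $a^*$ such that~\eqref{Coarse} is at most $\eta/4$ for large $N$. Divide $[0,a^*)$ into layers of equal length $h$. For each of them $\P(A\in B_k)=\max_{[a_k,a_{k+1}]}V$. By Hoeffding's inequality and Lemma~\ref{LemPalm}, we can take this number plus $o(1)$ as $w_k$. The hypothesis allows $\varphi_k=c(h+2\eps)$.

For $a_j\leq a^*$, the sum in~\eqref{EqLayer} is thus $c(1+2\eps/h)$ times an upper Riemann sum of $p$ on $[0,a_j]$, up to $o(1)$. Take $h$, then $\eps/h$ and the parameter of Proposition~\ref{PropLayer}, small enough. By uniform continuity of $p$ on $[0,a^*]$, the bound~\eqref{EqLayer} is then at most $\beta(c\Lambda(a_{j-1})+\eta/3)$ whenever $0<a_j\leq a^*$. This settles the nodes of age less than $a^*$. For older nodes, the remaining layers add at most $\beta\eta/2+o(\beta)$.
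\end{proof}

\paragraph{The Load at Equilibrium}
It remains to identify the traffic. If $c>c_J$, the profile $\beta c\Lambda$ holds more copies than the system contains. Failing nodes then release fewer copies than this profile allows, and so the bound $c$ can be lowered.

\begin{theorem}[Loads at Equilibrium]\label{ThLoad}
Assume~\eqref{HighLoad} and~\eqref{Int}. For a regular priority policy $J$, and for the Power of Choice policy with $J(a)=-a$, the following limits hold in probability:
\[
\frac1N\sum_{i=1}^N\left|\frac{L_i(0)}\beta-\ell_J(A_i(0))\right|\longrightarrow0,\qquad \frac{M_N}{\beta}\longrightarrow\kappa(J).
\]
\end{theorem}
\begin{proof}
Fix $\delta>0$. Choose an interval $D=[a',a'']\subset(0,\infty)$ such that
\begin{equation}\label{DefD}
(1+\delta)\,c_J\,\E\big(\Lambda(A)\ind{A\in D}\big)\geq1+\delta/2,
\end{equation}
and let $g_0>0$ be the minimum of $g$ on $[a',a''+1]$. Set
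\[
\eta=\min(\delta,g_0\delta/8),\qquad m=2\left\lceil\frac{20C_0}{g_0\delta}\right\rceil+3 .
\]
Take $\eps\leq1/(8d)$ small enough for Proposition~\ref{PropProfile}(2), and such that $20dC_0\eps<g_0\delta/8$.

A node of age $a$ fails within time $\eps$ with probability $q(a)=1-\G(a+\eps)/\G(a)$. We have $q\geq\eps g_0$ on $D$, $\E q(A)\leq\eps$, and
\[
\E\big(\Lambda(A)q(A)\big)=\E\int_{(S-\eps)^+}^S\Lambda(a)\diff a\leq\eps\,\E\Lambda(S)=\eps .
\]
Apply Hoeffding's inequality conditionally on the history at time $t$, using (H1) and the weights $\min(L_i(t)/\beta,C_0)$. With Lemma~\ref{LemTraffic} and Proposition~\ref{PropProfile}(1), this shows that w.h.p.\ every $\eps$-cell $(t,t+\eps]$ with $-(m{-}1)T\leq t<0$ satisfies
\begin{equation}\label{EqFlux}
(1-4d\eps)\,\Phi((t,t+\eps])\leq\frac1{\beta N}\sum_iL_i(t)\,q(A_i(t))+o(1).
\end{equation}
By the same inequality, w.h.p.\ the empirical mean of any given bounded function of the ages is within $o(1)$ of its expectation at all these times $t$. In particular all these cells have traffic at most $5C_0\eps$.

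Suppose now that $(1+\delta)c_J\leq c\leq5C_0$, and that every cell meeting $(t_0,0]$ has traffic at most $c\eps$. Let $t\in\eps\Z\cap[t_0+T,0)$, and omit $t$ from the notation. Proposition~\ref{PropProfile}(2) gives $L_i\leq z_i$, where $z_i=\beta(c\Lambda(A_i)+\eta)$. Since $\sum_iL_i=\beta N$,
\begin{align*}
\sum_iL_i\,q(A_i)&\leq\sum_iz_i\,q(A_i)-\eps g_0\sum_{i:A_i\in D}(z_i-L_i)\\
&\leq\beta N\eps\Big(c+\eta-g_0\big[c\,\E\big(\Lambda(A)\ind{A\in D}\big)-1\big]+o(1)\Big)\\
&\leq\beta N\eps\big(c-3g_0\delta/8+o(1)\big),
\end{align*}
where the last line uses~\eqref{DefD}. By~\eqref{EqFlux} and the choice of $\eps$, every cell meeting $(t_0+2T,0]$ has traffic at most $(c-g_0\delta/4)\eps$.

Start from $c=5C_0$ and $t_0=-(m{-}2)T$. After at most $\lceil20C_0/(g_0\delta)\rceil$ such steps we reach $c<(1+\delta)c_J$, with $t_0\leq-T$. One more use of Proposition~\ref{PropProfile}(2) shows that w.h.p.
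\begin{equation}\label{Upper}
L_i(0)/\beta\leq\ell_J(A_i(0))+\delta(\kappa(J)+1),\qquad1\leq i\leq N.
\end{equation}
The average of $L_i(0)/\beta$ over the nodes is $1$, and that of $\ell_J(A_i(0))$ tends to $1$. Since $\delta$ is arbitrary, the one-sided bound~\eqref{Upper} implies the first limit. It also gives the upper bound on $M_N$.

By the first limit, for each $a$ the nodes older than $a$ have average load at least $(\ell_J(a)-o(1))\beta$ w.h.p. Letting $a\to\infty$ gives the lower bound on $M_N$.
\end{proof}

For exponential lifetimes and two choices, $\ell_J(a)=2(1-e^{-a})$. The variable $\ell_J(A)$ is then uniform on $[0,2]$, which is the law found in~\cite{Sun}.

\subsection{The Optimal Allocation}\label{SecOpt}
Let $A^{(1)},\ldots,A^{(d)}$ be independent copies of $A$, and let $A_{\min}$ be the smallest of them. With the index $I_\kappa$ of Relation~\eqref{Root}, define
\[
\psi(\kappa)=\E\Big(\max_jI_\kappa(A^{(j)})\Big),\qquad\kappa^*=\inf\{\kappa\geq1:\psi(\kappa)\geq0\}.
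\]
For $\kappa\geq1$, let $a_\kappa$ solve $u(a_\kappa)=1/\kappa$. The continuous function $I_\kappa$ is positive on $[0,a_\kappa)$, vanishes at $a_\kappa$, and then decreases strictly to $-\infty$.

\begin{proposition}\label{PropIndex}
If Condition~\eqref{Int} fails, then $\kappa^*=\infty$. If it holds, then $\kappa^*$ is the unique zero of $\psi$, $1<\kappa^*\leq\kappa^P$, and
\[
\kappa^*=\inf\{\kappa(J):J\text{ regular}\}.
\]
The infimum is attained by $I_{\kappa^*}$ when its level sets have measure zero.
\end{proposition}
\begin{proof}
The positive part of $\max_jI_\kappa(A^{(j)})$ is bounded. Its negative part is $|I_\kappa(A_{\min})|\ind{A_{\min}>a_\kappa}$, whose mean is
\[
d\int_{a_\kappa}^\infty(1-\kappa u)\,u^{d-1}.
\]
Hence $\psi\equiv-\infty$ if~\eqref{Int} fails. Otherwise $\psi$ is finite, continuous and strictly increasing, and $\psi(1)<0$.

For a regular $J$, let $A_J$ be the $A^{(j)}$ that maximizes $J$. Its density is $p\,\G$, so
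\begin{equation}\label{Linear}
\E I_\kappa(A_J)=\int_0^\infty(\kappa u-1)\,p=\big(\kappa-\kappa(J)\big)\,\E\left(\frac{u(A_J)}{\G(A_J)}\right).
\end{equation}
Thus $\psi(\kappa(J))\geq0$. It follows that $1<\kappa^*\leq\kappa(J)$ and $\psi(\kappa^*)=0$. If the level sets of $I_{\kappa^*}$ are null, this function is regular, and~\eqref{Linear} gives $\kappa(I_{\kappa^*})=\kappa^*$.

In general, set $J_\theta(a)=I_{\kappa^*}(a)-\theta a$ for $\theta>0$. If $J_\theta$ has a level set of positive measure, then $I_{\kappa^*}'=\theta$ on a set of positive measure. This happens for at most countably many $\theta$, and for all other values $J_\theta$ is regular. By the definition of $A_{J_\theta}$,
\[
I_{\kappa^*}(A_{J_\theta})\geq I_{\kappa^*}(A_{\min})\quad\text{and}\quad I_{\kappa^*}(A_{J_\theta})\geq\max_jI_{\kappa^*}(A^{(j)})-\theta\max_jA^{(j)} .
\]
Dominated convergence gives $\E I_{\kappa^*}(A_{J_\theta})\to\psi(\kappa^*)=0$ as $\theta\to0$. The last factor in~\eqref{Linear} is at least $\E\min_j(u/\G)(A^{(j)})>0$, so $\kappa(J_\theta)\to\kappa^*$.
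\end{proof}

\paragraph{A Lower Bound for All Policies}
The next proposition shows that knowledge of the loads and of the past cannot lower the constant.

\begin{proposition}\label{PropLower}
Let $1<\kappa<\kappa^*$. There is an age $a$ such that, for any sequence of stationary regimes,
\[
Y\stackrel{\text{\rm def.}}{=}\frac1N\,\E\sum_iL_i(0)\ind{A_i(0)\geq a}\geq(\kappa-o(1))\,\beta\,u(a).
\]
\end{proposition}
\begin{proof}
For $a>a_\kappa$, set $f(x)=I_\kappa(x)\ind{x<a}$. As $a\to\infty$, the variable $\max_jf(A^{(j)})$ decreases to $\max_jI_\kappa(A^{(j)})$, and it is bounded above. Since $\psi(\kappa)<0$, we can fix $a$ such that $\E\max_jf(A^{(j)})<0$.

Let $N\nu(B)$ be the mean number of placements in $(0,1]$ whose selected node has an age in $B$. We bound $\int f\diff\nu$ from above and from below.

By (H2), for a placement at time $s$, the conditional mean of $f$ at the selected age is at most
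\[
\Psi(s)=N^{-d}\sum_{i_1,\ldots,i_d}\max_jf(A_{i_j}(s)).
\]
Seen from a failure instant, $\Psi$ is a function of $N-1$ independent ages. Its mean has a negative limit, and changing one age changes it by $O(1/N)$. By the bounded differences inequality, it is positive with probability at most $e^{-cN}$ for some $c>0$. There are $N$ failures in $(0,1]$ on average, and each causes at most $\beta N$ placements. Therefore
\begin{equation}\label{NuUp}
\int f\diff\nu\leq\beta N\|f\|_\infty e^{-cN}=o(\beta).
\end{equation}

By (H1), a copy placed on a node of age $x$ is still there when the node would reach age $y>x$ with probability $\G(y)/\G(x)$. Count the copies present at time $0$ according to their last placement. Stationarity gives, for any Borel set $B$,
\[
\frac1N\,\E\sum_iL_i(0)\ind{A_i(0)\in B}=\int\frac{\nu(\diff x)}{\G(x)}\int_x^\infty\ind{y\in B}\G(y)\diff y .
\]
Set $R=\int_{[0,a)}\nu(\diff x)/\G(x)$. The choices $B=[0,a)$ and $B=[a,\infty)$ give
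\[
\beta-Y=\int_{[0,a)}\frac{u}{\G}\diff\nu-u(a)R,\qquad Y\geq u(a)R .
\]
Since $\kappa u(a)<1$, it follows that
\[
\int f\diff\nu=\kappa(\beta-Y)-\big(1-\kappa u(a)\big)R\geq\kappa\beta-\frac Y{u(a)} .
\]
Comparing this with~\eqref{NuUp} proves the proposition.
\end{proof}

\begin{theorem}[Optimal Capacity]\label{ThOpt}
Assume~\eqref{HighLoad}. The constant $\kappa^*$ is finite if and only if Condition~\eqref{Int} holds.
\begin{enumerate}
\item If $\kappa<\kappa^*$, every sequence of stationary regimes satisfies
\[
\liminf_{N\to\infty}\P(M_N>\kappa\beta)>0.
\]
\item If $\kappa>\kappa^*$, some regular priority policy satisfies $\P(M_N>\kappa\beta)\to0$. If $\kappa^*<\infty$ and the level sets of $I_{\kappa^*}$ are null, then $M_N/\beta\to\kappa^*$ in probability under the priority policy $I_{\kappa^*}$.
\item Under Condition~\eqref{Int}, $\kappa^P=\kappa^*$ if and only if
\begin{equation}\label{Crit}
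\big(\kappa^Pu(a)-1\big)\,g(a)\leq\kappa^P\,\G(a)^2\qquad\text{for all }a>0 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The finiteness criterion is in Proposition~\ref{PropIndex}. For (1) we may assume $\kappa\geq1$. Apply Proposition~\ref{PropLower} to some $\kappa'\in(\kappa,\kappa^*)$. Since the total load is $\beta N$, we also have $Y\leq\kappa\beta u(a)+\beta\,\P(M_N>\kappa\beta)$. Hence $\P(M_N>\kappa\beta)\geq(\kappa'-\kappa)u(a)-o(1)$.

Part (2) follows from Proposition~\ref{PropIndex} and Theorem~\ref{ThLoad}.

For (3), Relation~\eqref{Linear} gives $\E I_{\kappa^P}(A_{\min})=0$. Thus $\psi(\kappa^P)=0$ if and only if $A_{\min}$ almost surely maximizes $I_{\kappa^P}$ among the $A^{(j)}$. Since $I_{\kappa^P}$ is continuous and $A$ has a positive density, this means that $I_{\kappa^P}$ is non-increasing. Finally, $I_\kappa'=-\kappa+(\kappa u-1)g/\G^2$.
\end{proof}

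\paragraph{Examples}
\begin{itemize}
\item[---] If the mean residual life $u/\G$ is non-increasing, then $u(a)\leq e^{-a}$ and every $I_\kappa$ decreases. The Power of Choice policy is then optimal. For exponential lifetimes, $\kappa^*=d/(d{-}1)$.
\item[---] If $g(0{+})=\infty$, then~\eqref{Crit} fails near $0$. Hence $\kappa^*<\kappa^P$ for all Weibull and gamma laws of shape less than $1$, for every $d$.
\item[---] Let $u(a)=(1+\gamma a)^{-1/\gamma}$ with $0<\gamma<d-1$. This is the Pareto law of Table~\ref{Tab}, with $\alpha=1+1/\gamma$. Then $\kappa^P=(d-\gamma)/(d-1-\gamma)$ and $I_\kappa=(\kappa u-1)u^{-1-\gamma}$. Condition~\eqref{Crit} reduces to $\gamma\kappa^P\leq1+\gamma$, that is, to $\alpha\geq(d+1)/(d-1)$.
\end{itemize}

\subsection{Heavy-Tailed Lifetimes}\label{SecHeavy}
We now assume that, for some positive constants $c_-$ and $c_+$,
\begin{equation}\label{Heavy}
c_-\leq(1+a)^{\alpha}\,\G(a)\leq c_+\quad\text{for all }a\geq0,\qquad1<\alpha<\frac d{d-1}.
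\end{equation}
Set $\gamma=1/(\alpha-1)$. Then $\gamma>d-1\geq1$, and $u(a)$ is of order $(1+a)^{-1/\gamma}$. We write $M_N\lesssim x_N$ if the sequence $(M_N/x_N)$ is tight, $M_N\gtrsim x_N$ if $(x_N/M_N)$ is tight, and $M_N\asymp x_N$ if both hold.

Lemma~\ref{LemAge} will be used with $T=\tau N^\gamma$, where $\tau$ and $r$ are constants. Since $1/N=(\tau/T)^{1/\gamma}$, there are constants $C_1$ and $C$, depending on $\tau$ and $r$, such that for $0<a\leq T$,
\begin{equation}\label{HeavyV}
v(a)\leq C_1a^{-1/\gamma},\qquad\int_0^av\leq Ca^{1-1/\gamma},\qquad\int_0^Tv^{d-1}\leq CN^{\gamma-d+1}.
\end{equation}

\begin{proposition}\label{PropHeavyUp}
The Power of Choice policy satisfies $M_N\lesssim\beta N^{\gamma-d+1}$. The Retirement policy with $b=N^{\gamma-d+1}$ satisfies $M_N\lesssim\beta N^{1-(d-1)/\gamma}$.
\end{proposition}
\begin{proof}
Take $\tau$ and $r$ large, so that both conclusions of Lemma~\ref{LemAge} hold on $W=[-T,0]$ with probability as close to $1$ as desired.

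For the Power of Choice policy, apply Proposition~\ref{PropLayer} to the subdivision $0,1,2,4,\ldots,T$. As for~\eqref{Coarse}, this gives $M_N\leq C\beta(1+\int_0^Tv^{d-1})$, and the claim follows from~\eqref{HeavyV}.

For the Retirement policy we first improve the bound on the traffic. A given node has an age in $[b/2,b)$ at time $s$, and no failure in $(s,s+b]$, with probability
\[
\int_{b/2}^b\G(a+b)\diff a\geq c\,b^{-1/\gamma}.
\]
Note that $Nb^{-1/\gamma}=N^{(d-1)/\gamma}$. By Lemmas~\ref{LemConc} and~\ref{LemPalm}, w.h.p., at every failure instant of $[-2T,0]$, such nodes form a fraction at least $c\,b^{-1/\gamma}/4$, and at least a quarter of the nodes have age less than $b/2$.

Call a placement at time $s$ \emph{durable} if the selected node does not fail in $(s,s+b]$. This happens whenever the first probe is a node of the first kind and all other probes are younger than $b/2$. Given the failure instants and the earlier placements, a placement is therefore durable with probability at least $c'b^{-1/\gamma}$.

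Each copy has at most one durable placement in a $b$-cell, so such a cell contains at most $\beta N$ of them. By~\eqref{Conc}, w.h.p.\ every $b$-cell meeting $W$ has traffic at most $Cb^{1/\gamma}$.

Now apply Proposition~\ref{PropLayer} to the subdivision $0,b,2b,4b,\ldots,T$. Take $w_0=1$ and $\varphi_0=Cb^{1/\gamma}$. For $k\geq1$ we have $B_k=[a_k,\infty)$, and we take $w_k=v(a_k)$ and $\varphi_k=Cb^{1/\gamma}a_k/b$. This gives
\[
M_N\leq C\beta\,b^{1/\gamma}\left(1+\frac1b\int_0^Tv^{d-1}\right)\leq C'\beta\,b^{1/\gamma}=C'\beta N^{1-(d-1)/\gamma}.\qedhere
\]
\end{proof}

\paragraph{Lower Bounds}
The oldest nodes receive a share at least $N^{-d}$ of the traffic under any policy. A small maximal load therefore requires few placements. We show that so few placements cannot account for all the copies in the system.

\begin{proposition}\label{PropHeavyLow}
Every sequence of stationary regimes satisfies $M_N\gtrsim\beta N^{1-(d-1)/\gamma}$. For the Power of Choice policy,
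\[
M_N\gtrsim
\begin{cases}
\beta N^{\gamma-d+1}&\text{if }\gamma<d,\\
\beta N/(\log N)^d&\text{if }\gamma=d,\\
\beta N&\text{if }\gamma>d.
\end{cases}
\]
\end{proposition}
\begin{proof}
Fix $\eps>0$. For large $N$, the number of nodes older than $2T$ at time $0$ is binomial with mean at least $c\,\tau^{-1/\gamma}$. Choose $\tau$ so small that this number is at least $d$ with probability at least $1-\eps$. Let $\mathcal A$ be the event that the bound $v$ of Lemma~\ref{LemAge} holds on $[-2T,0]$, and choose $r$ such that $\P(\mathcal A)\geq1-\eps$. This event depends only on the failure instants.

Let $k\beta$ be $\zeta$ times the lower bound to be proved, where $\zeta\in(0,1)$ is fixed. Note that $k\to\infty$. The constants $C$ below may depend on $\eps$, but not on $\zeta$. Set $\Gamma=\{t:M(t)\leq k\beta\}$, and denote Lebesgue measure by $|\cdot|$.

\smallskip
\noindent\emph{Step 1: the number of placements.}
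Let $n$ be the number of placements in $(-2T,0]$. Let $X$ count those whose probes all belong to the $d$ nodes that are oldest at time $0$. By (H2) and Lemma~\ref{LemConc}, $X\geq nN^{-d}/2-k\beta$ w.h.p. If these $d$ nodes are older than $2T$ and $0\in\Gamma$, then $X\leq dk\beta$, and hence
\[
n\leq n_0\stackrel{\text{def.}}{=}4dN^dk\beta .
\]

\smallskip
\noindent\emph{Step 2: the density of $\Gamma$.}
Let $\Gamma'$ be the set of $t\in\Gamma$ such that $|\Gamma\cap[t-T,t]|\leq\eps T$. Every $t\in\Gamma'\cap[0,T]$ satisfies $|\Gamma\cap[0,t]|\leq\eps T$, so $|\Gamma'\cap[0,T]|\leq\eps T$. By stationarity, $\P(0\in\Gamma')\leq\eps$. Consequently, the event
\[
\mathcal E=\mathcal A\cap\{n\leq n_0\}\cap\{|\Gamma\cap[-T,0]|\geq\eps T\}
\]
satisfies $\P(M_N\leq k\beta)\leq\P(\mathcal E)+3\eps+o(1)$.

\smallskip
\noindent\emph{Step 3: sojourn times.}
For $s\in(-2T,0]$, let $\sigma_i(s)$ be the time from $s$ until the next failure of node $i$ or until time $0$, whichever comes first. If $\sigma_i(s)>a$, then node $i$ has age at least $a$ at time $s+a$. On $\mathcal A$ we thus have, for $b\leq T$,
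\begin{equation}\label{Sojourn}
\frac1N\sum_i\min(\sigma_i(s),b)\leq\int_0^bv\leq Cb^{1-1/\gamma}.
\end{equation}
We will assign to each placement a \emph{horizon} $b\in[0,T]$. If it is made at time $s$ on node $i$, its \emph{weight} is $\min(\sigma_i(s),b)$. The horizons will satisfy two conditions on $\mathcal A$, for some deterministic number $z$.
\begin{itemize}
\item[(a)] At each $t\in\Gamma\cap[-T,0]$, at least $\beta N/4$ copies are on a node whose age is less than the horizon of their last placement.
\item[(b)] Given the failure instants and the earlier placements, the mean weight of a placement is at most $z$.
\end{itemize}
Let $Z$ be the total weight of the first $\min(n,\lfloor n_0\rfloor)$ placements of $(-2T,0]$. A placement counted in (a) occurred in $(-2T,0]$, and the set of times $t$ at which it is counted has measure at most its weight. Integrating (a) over $t$ gives $Z\geq\eps T\beta N/4$ on $\mathcal E$. By (b), $\E(Z\mathbf 1_{\mathcal A})\leq n_0z$. Markov's inequality yields
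\begin{equation}\label{Master}
\P(M_N\leq k\beta)\leq3\eps+o(1)+C\,k\,z\,N^{d-1-\gamma}.
\end{equation}
It is enough to show that the last term is small when $\zeta$ is small, uniformly for large $N$.

\smallskip
\noindent\emph{Step 4: arbitrary policies.}
Here $k=\zeta N^{1-(d-1)/\gamma}$. Give every placement the horizon $b=(2C_1k)^\gamma$, which is at most $T$ for large $N$. At a time of $\Gamma\cap[-T,0]$, the nodes of age at least $b$ hold at most $k\beta Nv(b)\leq\beta N/2$ copies. This proves (a).

The weight of a placement is at most the sum of $\min(\sigma_i(s),b)$ over its probes. By~\eqref{Sojourn}, (b) holds with $z=Ck^{\gamma-1}$. The last term of~\eqref{Master} is then at most $C\zeta^\gamma$.

\smallskip
\noindent\emph{Step 5: the Power of Choice policy.}
The \emph{height} of a copy is the load of its node just after its last placement. The copies on node $i$ have heights $1,\ldots,L_i$. For $0\leq j\leq j_1=\lceil\log_2k\rceil$, say that a placement or a copy is of class $j$ if its height is in $(2^{j-1}\beta,2^j\beta]$. Let $\rho_0,\ldots,\rho_{j_1}$ be positive numbers with sum at most $1/4$. Give class $j$ the horizon
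\[
b_j=(C_12^j/\rho_j)^\gamma,
\]
and give all other placements the horizon $0$. We check below that $b_j\leq T$.

At a time of $\Gamma\cap[-T,0]$, every copy either belongs to a class or has height at most $\beta/2$. At most $\beta N/2$ copies are of the second kind. The nodes of age at least $b_j$ hold at most $2^j\beta Nv(b_j)\leq\rho_j\beta N$ copies of class $j$. This proves (a).

In a placement of class $j$, every probe has load at least $2^{j-1}\beta-1\geq2^{j-2}\beta$. The fraction of such nodes is at most $2^{2-j}$. Hence the probability that a placement is of class $j$ and selects a given node is at most $d\,2^{(2-j)(d-1)}/N$. By~\eqref{Sojourn}, (b) holds with
\[
z=C\sum_{j=0}^{j_1}2^{-j(d-1)}b_j^{1-1/\gamma}=C'\sum_{j=0}^{j_1}2^{j(\gamma-d)}\rho_j^{1-\gamma}.
\]
It remains to choose the $\rho_j$. If $\gamma\neq d$, take $\theta\in(0,1)$ with $\theta(\gamma-1)<|\gamma-d|$, and set $\rho=(1-2^{-\theta})/4$.
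\begin{itemize}
\item[---] If $\gamma<d$, then $k=\zeta N^{\gamma-d+1}$. Decrease $\theta$ so that $(1+\theta)(\gamma-d+1)<1$, and take $\rho_j=\rho2^{-\theta j}$. Then $b_j\leq Ck^{(1+\theta)\gamma}\leq T$ for large $N$, and $z\leq C$. The last term of~\eqref{Master} is at most $C\zeta$.
\item[---] If $\gamma>d$, then $k=\zeta N$. Take $\rho_j=\rho2^{-\theta(j_1-j)}$. Then $b_j\leq Ck^\gamma\leq T$ for small $\zeta$, and $z\leq Ck^{\gamma-d}$. The last term is at most $C\zeta^{\gamma-d+1}$.
\item[---] If $\gamma=d$, then $k=\zeta N/(\log N)^d$. Take $\rho_j=1/(4j_1+4)$. Then $b_j\leq C(k\log N)^\gamma\leq T$ for large $N$, and $z\leq C(\log N)^d$. The last term is at most $C\zeta$.
\end{itemize}
In each case, letting $N\to\infty$, then $\zeta\to0$, then $\eps\to0$ proves the claim.
\end{proof}

Propositions~\ref{PropHeavyUp} and~\ref{PropHeavyLow}, with the trivial bound $M_N\leq\beta N$, give the last main result.

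\begin{theorem}[Heavy Tails and Condensation]\label{ThHeavy}
Assume~\eqref{HighLoad} and~\eqref{Heavy}.
\begin{enumerate}
\item Every sequence of stationary regimes satisfies $M_N\gtrsim\beta N^{1-(d-1)(\alpha-1)}$. The Retirement policy with $b=N^{1/(\alpha-1)-d+1}$ satisfies
\[
M_N\asymp\beta N^{1-(d-1)(\alpha-1)} .
\]
\item The Power of Choice policy satisfies
\[
M_N\asymp
\begin{cases}
\beta N^{1/(\alpha-1)-d+1}&\text{if }\alpha>1+1/d,\\
\beta N&\text{if }\alpha<1+1/d.
\end{cases}
\]
If $\alpha=1+1/d$, it satisfies $M_N\gtrsim\beta N/(\log N)^d$.
\end{enumerate}
\end{theorem}

The exponent in (1) is $(\gamma-d+1)/\gamma$. It is strictly smaller than both $\gamma-d+1$ and $1$, so the Power of Choice policy loses a power of $N$ throughout the range~\eqref{Heavy}.

\section{Conclusion}
For $d$ uniform probes per copy, i.i.d.\ lifetimes with a finite mean and a continuous positive density, and $\beta\gg(\log N)^2$, the results can be summarized as follows.
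\begin{itemize}
\item[---] The factor $2$ of~\cite{Sun} cannot be improved with two probes and exponential lifetimes. For other lifetimes the optimal factor is $\kappa^*$, and with two probes it is finite exactly when the variance is finite.
\item[---] Ages suffice to approach this optimum. Comparing loads achieves it exactly when Condition~\eqref{Crit} holds.
\item[---] For power-law tails of exponent $\alpha<d/(d{-}1)$, comparing loads is polynomially worse than the Retirement policy. For $\alpha<1+1/d$ it leads to condensation.
\end{itemize}
The lower bounds do not apply to schemes that migrate data or that keep probing until they find a node with free space. We have not determined the exact order of $M_N$ at $\alpha=d/(d{-}1)$, nor at $\alpha=1+1/d$ for the Power of Choice policy.

\appendix
\section{Technical Results}

\begin{lemma}\label{LemConc}
Consider a sequence of events adapted to a filtration, up to a bounded stopping time. Let $X$ be the number of those that occur, and $Q$ the sum of their conditional probabilities given the preceding step. For $\eta\in(0,1]$ and $y>0$,
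\[
\P\big(X\geq(1+\eta)Q+y\big)\leq e^{-\eta y},\qquad\P\big(X\leq Q/2-y\big)\leq e^{-y}.
\]
\end{lemma}
\begin{proof}
For each real $\lambda$, the process $\exp(\lambda X-(e^\lambda-1)Q)$ formed from the partial sums is a supermartingale. Apply Markov's inequality with $\lambda=\eta$, using $e^\eta-1\leq\eta(1+\eta)$, and with $\lambda=-1$, using $1-e^{-1}\geq1/2$.
\end{proof}

By (H2), the lemma applies, conditionally on the failure instants, to the placements in any bounded interval determined by these instants. For fixed $\eta$ and any polynomial number of such counts, a union bound shows that w.h.p.\ they all satisfy
\begin{equation}\label{Conc}
Q/2-O(\log N)\leq X\leq(1+\eta)Q+O(\log N).
\end{equation}

\begin{lemma}\label{LemPalm}
W.h.p.\ a window $W$ contains at most polynomially many failures. Suppose that a property of $N-1$ independent stationary renewal processes fails with probability at most $\exp(-N^c)$, where $c>0$. Then w.h.p.\ it holds at every failure instant of $W$, for the other $N-1$ nodes seen from that instant.
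\end{lemma}
\begin{proof}
The mean number of failures in $W$ is $N|W|$. Given the failure instants of one node, the other processes are still independent and stationary. The mean number of exceptions is thus at most $N|W|\exp(-N^c)$. Both claims follow from Markov's inequality.
\end{proof}

\begin{lemma}\label{LemAge}
Let $W=[-mT,0]$ and $r>0$. With probability at least $1-5me^{-r}$, for all $t\in W$ and $0<a\leq T$, the fraction of nodes of age at least $a$ at time $t$ is at most
\begin{equation}\label{DefV}
v(a)=2u(a/4)+\frac{r+2\log_2(2T/a)}N .
\end{equation}
With probability at least $1-3mNu(T/2)$, all ages are less than $T$ throughout $W$.
\end{lemma}
\begin{proof}
Let $a=T2^{-k}$ with $k\geq0$, and cover $W$ by at most $3m2^k$ cells of length $a/2$. A node whose age is at least $a$ at some time of a cell has no failure in the preceding cell. The number of nodes with no failure in a given cell is binomial with parameters $N$ and $u(a/2)$. The case $k=0$ gives the second claim.

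By Lemma~\ref{LemConc}, this binomial variable exceeds $2Nu(a/2)+r+2k$ with probability at most $e^{-r-2k}$. The sum of these probabilities over all cells and all $k$ is at most $5me^{-r}$. For a general $a\leq T$, use the value $T2^{-k}$ that lies in $(a/2,a]$.
\end{proof}

\begin{lemma}\label{LemTraffic}
Fix $0<\eps\leq1/(8d)$ and a window $W$. Under any policy, w.h.p.\ every $\eps$-cell $\Delta=(t,t+\eps]$ meeting $W$ satisfies
\[
(1-4d\eps)\,\Phi(\Delta)\leq\frac1{\beta N}\sum_iL_i(t)\ind{i\text{ fails in }\Delta}+o(1).
\]
In particular, w.h.p.\ $\Phi(\Delta)\leq24d(1+|\Delta|)$ for all intervals $\Delta\subset W$.
\end{lemma}
\begin{proof}
Let $F$ be the set of nodes that fail in the cell. Each node belongs to $F$ independently with probability $1-u(\eps)\leq\eps$. Hence w.h.p.\ $F$ has at most $2\eps N$ elements, for every cell.

Exactly $\sum_{i\in F}L_i(t)$ placements are the first placement of their copy in $\Delta$. For every other placement, the preceding placement of the same copy was made in $\Delta$ on a node of $F$. A placement has a probe in $F$ with conditional probability at most $2d\eps$. By~\eqref{Conc} with $\eta=1$,
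\[
\beta N\,\Phi(\Delta)\leq\sum_{i\in F}L_i(t)+4d\eps\,\beta N\,\Phi(\Delta)+O(\log N),
\]
which is the first claim. For $\eps=1/(8d)$ it gives $\Phi(\Delta)\leq3$ for every cell. An interval $\Delta$ meets at most $8d|\Delta|+2$ such cells, and the second claim follows.
\end{proof}

\begin{lemma}\label{LemExist}
Each policy of Section~\ref{SecPol} has a stationary regime.
\end{lemma}
\begin{proof}
The ages and loads form a Markov process. Let $\lambda$ be the product of the stationary law of the ages and the counting measure on the finite set of load vectors. A probability law whose age marginal is stationary has a density at most $1$ with respect to $\lambda$. These densities form a convex, weakly compact subset of $L^1(\lambda)$, which the transition operators preserve.

The measure $\lambda$ is a finite sum of such laws, so its images under the transition operators are absolutely continuous. These operators therefore act on $L^1(\lambda)$ as commuting linear contractions, and they are weakly continuous. The Markov--Kakutani theorem gives a common fixed point, that is, an invariant law. The corresponding two-sided stationary process satisfies (H1) and (H2) by construction.
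\end{proof}

\end{document}
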